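\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}{\mathbf 1}

\title{Kullback--Leibler Bounds for the Model Distribution\\ of a Dependency Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dependency network defines its model distribution $\pi$ implicitly, as the stationary distribution of pseudo-Gibbs sampling. \citet{TA26} proved that the full conditional divergence from a target $p$ to $\pi$ is at most the average error of the conditional distribution tables, which they call the FC-limit. That divergence compares conditional distributions only, and it can be exponentially small while $p$ and $\pi$ are far apart. We first sharpen their inequality to an identity. We then use the remainder term to bound the joint divergence $KL(p\|\pi)$ by a constant times the summed error of the tables, with a constant that does not depend on the number of variables. For tables bounded away from zero, the bound holds for every target if a signed influence matrix of the tables has small operator norm. It also holds for any target with bounded conditionals and approximate tensorization of entropy, if the influence matrix of the estimation error is small. The tables may be mutually inconsistent, and their errors are averaged under the target. An example shows that both conditions are needed up to the values of their thresholds. As an application, we obtain a finite-sample rate for parameter learning.
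\end{abstract}

\noindent\textbf{Keywords:} Dependency networks, Pseudo-Gibbs sampling, Full conditional divergence, Approximate tensorization, Non-reversible Markov chains

\section{Introduction}
The aim of this paper is to determine when accurate conditional distribution tables force a dependency network to have an accurate joint distribution.

A dependency network \citep{Heck00} fits one regression model to each of $n$ variables and joins the models by resampling one variable at a time. Because the models are fitted separately, they are usually \emph{inconsistent}: no joint distribution has all of them as its full conditionals. The sampler is then non-reversible, and its stationary distribution $\pi$ has no usable formula. \citet{Heck00} already asked whether a slight error in the tables causes only a slight error in $\pi$.

Three answers are closest to ours. \citet{TA26} proved the inequality $FC(p\|\pi)\le FC_{\lim}(p)$ for all ergodic networks. Its right-hand side is the quantity that learning tries to minimize, but its left-hand side sees only full conditionals. \citet{Marton15} bounded the joint divergence $KL(p\|\pi)$ under Dobrushin's condition, but only for consistent tables. \citet{LSZ26} allowed inconsistent tables and bounded the reverse divergence $KL(\pi\|p)$. Their bound measures the table errors in the worst case or under the unknown $\pi$, whereas training data come from $p$.

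We obtain bounds that have a joint divergence on the left, allow inconsistent tables, and have the FC-limit on the right. Our contributions are as follows.
\begin{enumerate}
\item We replace the FC-limit inequality by an identity, under the same hypotheses. For tables bounded away from zero, the identity yields a $\chi^2$ version of the inequality (Section~\ref{sec:exact}).
\item We prove $KL(p\|\pi)\le K\,n\,FC_{\lim}(p)$ for \emph{every} $p$, with $K$ independent of $n$, when the tables are bounded away from zero and have small \emph{sensitivity}. The sensitivity is the operator norm of a signed matrix, so Dobrushin's condition may fail by an arbitrary factor (Section~\ref{sec:network}).
\item We prove such a bound for both $KL(p\|\pi)$ and $KL(\pi\|p)$ when the target satisfies approximate tensorization of entropy and only the estimation error has small sensitivity (Section~\ref{sec:target}). Both results fail at sensitivity $2$ (Section~\ref{sec:necessity}).
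\item We derive a finite-sample rate for parameter learning and an error bound for conditional inference (Sections~\ref{sec:learning} and~\ref{sec:inference}).
\end{enumerate}

Section~\ref{sec:dn} fixes the setting, and Section~\ref{sec:main} states the bounds. Sections~\ref{sec:learning} and~\ref{sec:inference} apply them. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} lists what remains open. The Appendix contains the proofs.

\section{Dependency Network}\label{sec:dn}
Our notation mostly follows \citet{TA26}. The variables $X=\{X_i\}_{i=0}^{n-1}$ are finite, and $X_i$ takes $|X_i|\ge2$ values. We write $X_{-i}$ for the variables other than $X_i$, $\mathcal P$ for the set of distributions of $X$, and $\av{f}_p$ for $\sum_xp(x)f(x)$. For $p\in\mathcal P$, the symbol $p_i$ stands for the full conditional $p(X_i\mid x_{-i})$, regarded as a function of the state $x$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the corresponding operator norm for matrices. Logarithms are natural, $t_+=\max\{t,0\}$, and $\chi^2(\alpha\|\beta)=\sum_a(\alpha(a)-\beta(a))^2/\beta(a)$.

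\subsection{Tables and Their Sensitivity}
Node $i$ holds a conditional distribution table $\theta_i(X_i\mid X_{-i})$, which may depend on $X_{-i}$ through an information source $Y_i(X_{-i})$. We call the network \emph{$b$-bounded} if all table entries are at least $b>0$. This forces $|X_i|\le1/b$ and $b\le1/2$. A positive distribution is $b$-bounded if its full conditionals are.

A \emph{move} at node $i$ is a pair $\sigma=(i,a)$, where $a$ is a value of $X_i$. It sends a state $x$ to the state $\sigma x$ obtained by setting $x_i=a$. For a family of real-valued tables $g=\{g_i\}$, put $g_\sigma(x)=g_i(a\mid x_{-i})$. We define a matrix indexed by pairs of moves, and the \emph{sensitivity} of $g$, by
\[
D^g_{\sigma\tau}(x)=g_\sigma(\tau x)-g_\sigma(x),\qquad s(g)=\max_x\|D^g(x)\|.
\]
An entry vanishes when $\sigma$ and $\tau$ belong to the same node. We use this definition for $g=\theta$ and for the error $g=\theta-p=\{\theta_i-p_i\}$.

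For example, let $x_i=\pm1$ and $\theta_i(x_i\mid x_{-i})\propto\exp(x_i\sum_{j\ne i}J_{ij}x_j)$, where $J$ has zero diagonal and need not be symmetric. If $\sum_j|J_{ij}|\le\lambda$ for all $i$, the network is $b$-bounded with $b=1/(1+e^{2\lambda})$. A second-order Taylor expansion gives $s(\theta)\le\sqrt2(\|J\|+\|J\|^2)$. Now let $J$ be $\lambda/n$ times a Hadamard matrix with its diagonal erased. Then $s(\theta)\to0$ as $n\to\infty$. Dobrushin's matrix, which records absolute influences, has norm tending to $\lambda$, and $\lambda$ is arbitrary.

\subsection{Pseudo-Gibbs Sampling}
One step of pseudo-Gibbs sampling with random scan picks node $i$ with probability $c_i>0$ and redraws $X_i$ from $\theta_i$. We assume that this chain is irreducible and aperiodic, which is automatic for $b$-bounded networks. Its stationary distribution $\pi$ is then positive and satisfies
\begin{equation}\label{eq:stat}
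\pi(x)=\sum_ic_i\,\pi(x_{-i})\,\theta_i(x_i\mid x_{-i}).
\end{equation}
Except in Theorem~\ref{thm:exact}, we take $c_i=1/n$.

The full conditional manifold $E(\theta_i)$ consists of the distributions whose $i$-th full conditional is $\theta_i$. The divergence from $p$ to this manifold is $KL(p\|E(\theta_i))=\av{KL(p_i\|\theta_i)}_p$. The full conditional divergence and the FC-limit are
\[
FC(p\|q)=\sum_ic_i\av{KL(p_i\|q_i)}_p,\qquad FC_{\lim}(p)=\sum_ic_i\,KL(p\|E(\theta_i)),
\]
and Theorem~3 of \citet{TA26} reads
\begin{equation}\label{eq:TA}
FC(p\|\pi)\le FC_{\lim}(p).
\end{equation}
We write the total error of the tables as
\[
\ell(p)=\sum_iKL(p\|E(\theta_i)),
\]
so that $\ell(p)=n\,FC_{\lim}(p)$ when $c_i=1/n$. If the tables ignore their inputs and $p$ is a product distribution, then $KL(p\|\pi)=\ell(p)$. A constant multiple of $\ell(p)$ is therefore the best possible form for a general bound on $KL(p\|\pi)$.

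\section{Location of the Stationary Distribution}\label{sec:main}
In this section we pass from full conditionals to joint distributions. We start by recovering what Eq.~\eqref{eq:TA} discards.

\subsection{Exact Form of the FC-limit}\label{sec:exact}
Define
\[
T_i(x)=\frac{\theta_i(x_i\mid x_{-i})}{\pi(x_i\mid x_{-i})},\qquad\phi(t)=t-1-\log t\ \ge0,
\]
with $\phi(0)=\infty$. All $T_i$ are identically $1$ exactly when the tables are consistent.

\begin{theorem}\label{thm:exact}
For all selection probabilities $\{c_i\}$ and all $p\in\mathcal P$,
\begin{equation}\label{eq:exact}
FC(p\|\pi)+\sum_ic_i\av{\phi(T_i)}_p=FC_{\lim}(p).
\end{equation}
If the network is $b$-bounded, then also
\begin{equation}\label{eq:chi}
\sum_ic_i\av{\chi^2(p_i\|\pi_i)}_p\le\frac8b\,FC_{\lim}(p).
\end{equation}
\end{theorem}
\begin{proof}Deferred to the Appendix.\end{proof}

Eq.~\eqref{eq:exact} is a short step from the proof of Eq.~\eqref{eq:TA}, but the extra term matters below. For inconsistent tables we have no dimension-free lower bound on the full conditionals of $\pi$. Eqs.~\eqref{eq:exact} and~\eqref{eq:chi} take the place of such a bound.

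\subsection{Bound for Arbitrary Targets}\label{sec:network}
The following theorem is our main result. Its hypotheses concern the tables alone.

\begin{theorem}\label{thm:network}
Suppose that the network is $b$-bounded and that $s(\theta)\le b/4$. Then, for every $p\in\mathcal P$,
\begin{equation}\label{eq:main}
KL(p\|\pi)\le K(b)\sum_iKL(p\|E(\theta_i)).
\end{equation}
The constant $K(b)$ depends only on $b$ and is at most a fixed power of $1/b$. If $p$ is $\beta$-bounded, it may be replaced by $64/(b^2\beta)$.

Moreover, from any initial state, after a Poisson number of steps with mean $nt$, the sampler is within total variation distance $n\sqrt{2n/b}\,e^{-bt/16}$ of $\pi$.
\end{theorem}
\begin{proof}Deferred to the Appendix.\end{proof}

No consistency, sparsity or parametric form is assumed. The target may have zeros, so it can be an empirical distribution. The last statement shows that $O(b^{-1}n\log(n/b))$ steps suffice to sample from $\pi$ to any fixed accuracy.

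The proof has two parts. A curvature estimate for the non-reversible sampler, combined with Eq.~\eqref{eq:chi}, settles the case of bounded targets. A nonlinear flow then carries an arbitrary target to a bounded one. Along the flow, $\ell$ grows by at most a constant factor, and the divergence to $\pi$ falls by at most a constant times $\ell$.

\subsection{Bound for Tensorizing Targets}\label{sec:target}
When the variables interact strongly under $p$, good tables cannot have small sensitivity, but their error still can. We say that a positive distribution $p$ is \emph{$\kappa$-tensorizing}, where $\kappa\ge1$, if
\begin{equation}\label{eq:AT}
KL(q\|p)\le\kappa\sum_i\av{KL(q_i\|p_i)}_q\qquad\text{for all }q\in\mathcal P.
\end{equation}
This property is known as approximate tensorization of entropy. Product distributions have it with $\kappa=1$. Ising models of bounded degree have it throughout the interior of the tree-uniqueness region, with $\kappa$ independent of $n$ \citep{CLV21}.

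\begin{theorem}\label{thm:target}
Suppose that the network and $p$ are $b$-bounded, that $p$ is $\kappa$-tensorizing, and that $s(\theta-p)\le\sqrt b/(3\kappa)$. Then
\[
KL(p\|\pi)\le\frac{100\kappa}{b^3}\,\ell(p)\qquad\text{and}\qquad KL(\pi\|p)\le\frac{4\kappa}{b}\,\ell(p).
\]
\end{theorem}
\begin{proof}Deferred to the Appendix.\end{proof}

The errors themselves need not be uniformly small. The hypothesis restricts only how fast they vary with the state.

\subsection{Necessity of a Sensitivity Condition}\label{sec:necessity}
\begin{theorem}\label{thm:counter}
Let $0<b<1/2$, and let $p$ be uniform on $\{0,1\}^n$. There is $c>0$ such that, for all large $n$, some $b$-bounded network with $s(\theta)=s(\theta-p)\le2$ satisfies
\[
\ell(p)\le e^{-cn}\qquad\text{and}\qquad KL(p\|\pi)\ge cn.
\]
\end{theorem}
\begin{proof}Deferred to the Appendix.\end{proof}

Thus a small FC-limit does not by itself place $\pi$ near $p$. For fixed $b$, the worst ratio $KL(p\|\pi)/\ell(p)$ is bounded in $n$ at sensitivity $b/4$ and exponential in $n$ at sensitivity $2$.

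\section{Learning}\label{sec:learning}
Let $p^*$ be the true distribution and $p^D$ the empirical distribution of $N$ independent samples. \citet{TA26} showed that parameter learning returns $\theta_i=p^D(X_i\mid Y_i)$. They also gave conditions under which $\pi\to p^*$ as $N\to\infty$ with $n$ fixed. When the structure is known, Theorem~\ref{thm:target} supplies a rate. Let $k_i=|Y_i|(|X_i|-1)$ be the number of free parameters at node $i$.

\begin{theorem}\label{thm:learning}
Let $p^*$ be $2b$-bounded, $\kappa$-tensorizing, and Markov with respect to a graph of maximum degree $d\ge1$. Let $Y_i$ be the tuple of variables adjacent to node $i$, and let $\theta_i=p^D(X_i\mid Y_i)$. There is an event $\mathcal G$, on which the tables are well defined and $b$-bounded, such that
\[
\Pr(\mathcal G^c)\le\frac{2n}{b^{d+1}}\exp\Bigl(-\frac{b^{d+3}N}{36d^2\kappa^2}\Bigr),\qquad
\mathbb E\bigl[KL(p^*\|\pi)\ind_{\mathcal G}\bigr]\le\frac{200\kappa}{b^4}\cdot\frac{\sum_ik_i}{N}.
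\]
\end{theorem}
\begin{proof}Deferred to the Appendix.\end{proof}

For fixed $b$, $d$ and $\kappa$, the event $\mathcal G$ is likely once $N$ exceeds a multiple of $\log n$. Separately fitted tables then attain the parametric rate $O(n/N)$ in joint divergence, with no step that makes them consistent.

\section{Inference with Clamped Variables}\label{sec:inference}
To answer a query $X_C=x_C$, conditional pseudo-Gibbs sampling holds $X_C$ fixed and updates the other nodes. Let $\pi'(X_{\bar C}\mid x_C)$ be its stationary distribution. Clamping preserves $b$-boundedness. It cannot increase the sensitivity, because it replaces $D^\theta(x)$ by a submatrix. Under the hypotheses of Theorem~\ref{thm:network}, we can therefore apply Eq.~\eqref{eq:main} to each clamped network with target $p(X_{\bar C}\mid x_C)$. Averaging over $x_C$ gives
\[
\sum_{x_C}p(x_C)\,KL\bigl(p(X_{\bar C}\mid x_C)\,\big\|\,\pi'(X_{\bar C}\mid x_C)\bigr)\le K(b)\sum_{i\notin C}KL(p\|E(\theta_i)).
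\]
\citet{TA26} used the same averaging to control the errors of the clamped tables. The inequality above controls the error of the answer itself, with one constant for all $C$.

\section{Related Work}\label{sec:related}
Dependency networks are due to \citet{Heck00}. The description of pseudo-Gibbs sampling by iterated projections appears in \citet{KW19} and in \citet{TA26}, who trace it to their earlier preprints. Inconsistent tables also arise in masked language models \citep{Sana26}.

For consistent tables, Eq.~\eqref{eq:main} is approximate tensorization for $\pi$, whose relevance to pseudo-likelihood was pointed out by \citet{KHR23}. \citet{CMT15} proved it under a weak-dependence condition. \citet{Marton15} proved it with constant $2/(b(1-\|A\|)^2)$ when Dobrushin's matrix $A$ has $\|A\|<1$. For binary variables whose log-density has a Hessian of small operator norm $\beta$, \citet{AJKPV23} obtained a constant $O(n^{O(\beta)})$ in general, and a dimension-free constant for mixed $p$-spin models. The last two proofs condition on subsets of the variables. This is unavailable for inconsistent tables, where conditioning $\pi$ differs from clamping the sampler. Theorem~\ref{thm:network} removes consistency, allows signed cancellation, and has no power of $n$. It does not contain those results, since its threshold $b/4$ is smaller than Marton's and \citet{AJKPV23} need no lower bound on the conditionals.

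For inconsistent tables, the closest result is Theorem~3.2 of \citet{LSZ26}. For single-site updates and a $\kappa$-tensorizing $p$, it states that
\begin{equation}\label{eq:LSZ}
KL(\pi\|p)\le\kappa\sum_i\av{KL(\theta_i\|p_i)}_\pi .
\end{equation}
Theorem~\ref{thm:target} starts from this inequality. It moves the average from $\pi$ to $p$ and adds the direction $KL(p\|\pi)$, which is the excess log-loss of the model. By Theorem~\ref{thm:counter}, some additional hypothesis is required for this. \citet{Cao26} give a related negative result for Langevin dynamics.

Several of our tools are borrowed. The curvature estimate follows the method of \citet{BE85}, applied to a one-sided form of the energy of \citet{BL98}; see \citet{CCZ26} for recent gradient estimates for reversible spin dynamics. Reducing a functional inequality to densities with bounded ratios between neighboring states is an idea used by \citet{STY23}, with a different construction. The proof of Theorem~\ref{thm:target} uses Herbst's argument for self-bounding functions \citep{AMS94,BLM13}, a change of measure like the one in \citet{YW22}, and the path-length argument of \citet{OV00}.

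\section{Conclusion}\label{sec:conclusion}
The FC-limit is the sum of the full conditional divergence and an explicit measure of inconsistency. For bounded tables, under a sensitivity condition on the tables or on their error, it also controls the joint distribution:
\[
KL(p\|\pi)\le K\sum_iKL(p\|E(\theta_i)),
\]
where $K$ depends only on $b$ and, in the second case, on $\kappa$. We have not found the exact threshold in Theorem~\ref{thm:network}, which lies between $b/4$ and $2$. We have also not optimized the dependence on $b$ or treated sequential scan.

\appendix
\section*{Appendix}
Symbols introduced inside a proof are local to it. We use two standard facts. First, distributions $\alpha,\beta$ on a finite set satisfy
\begin{equation}\label{eq:basic}
\|\alpha-\beta\|^2\le KL(\alpha\|\beta)\le\chi^2(\alpha\|\beta)\le\frac{\|\alpha-\beta\|^2}{\min_a\beta(a)}.
\end{equation}
The left inequality follows from Pinsker's, because $\|y\|^2\le\frac12(\sum_a|y_a|)^2$ when $\sum_ay_a=0$. Second, by Schur's test, a matrix with absolute row sums at most $R$ and absolute column sums at most $R'$ has norm at most $\sqrt{RR'}$. In particular, if $\|D\|\le s$, then the row sums, the column sums and the norm of the matrix $(D_{\sigma\tau}^2)$ are all at most $s^2$.

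\subsection*{Proof of Theorem~\ref{thm:exact}}
Dividing Eq.~\eqref{eq:stat} by $\pi(x)$ gives $\sum_ic_iT_i(x)=1$. Hence $\sum_ic_i\phi(T_i)=-\sum_ic_i\log T_i$. The average of the right-hand side under $p$ is $FC_{\lim}(p)-FC(p\|\pi)$, which proves Eq.~\eqref{eq:exact}.

Next, fix $i$ and $x_{-i}$ with $p(x_{-i})>0$. Put $\zeta_a=p_i(a)/\pi_i(a)$ and $t_a=\theta_i(a)/\pi_i(a)$, so that $t_a\ge b\zeta_a$. The function $\zeta\log\zeta-\zeta+1$ is nonnegative and has second derivative $1/\zeta$. Thus, if $\zeta_a\le4/b$,
\[
\pi_i(a)(\zeta_a-1)^2\le\frac8b\,\pi_i(a)(\zeta_a\log\zeta_a-\zeta_a+1).
\]
If $\zeta_a>4/b$, then $t_a>4$. Since $\phi(t)\ge t/4$ for $t\ge4$,
\[
\pi_i(a)(\zeta_a-1)^2\le p_i(a)\zeta_a\le\frac4b\,p_i(a)\phi(t_a).
\]
Summing over $a$ gives $\chi^2(p_i\|\pi_i)\le\frac8b\bigl[KL(p_i\|\pi_i)+\sum_ap_i(a)\phi(t_a)\bigr]$. Averaging over $x_{-i}$ and $i$ and applying Eq.~\eqref{eq:exact} proves Eq.~\eqref{eq:chi}.\qed

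\subsection*{Proof of Theorem~\ref{thm:network}}
Write $D=D^\theta(x)$ and $s=s(\theta)$, and let
\[
Lf(x)=\sum_\sigma\theta_\sigma(x)\bigl(f(\sigma x)-f(x)\bigr).
\]
Then $e^{tL}$ is the transition operator for a Poisson number of steps with mean $nt$, and $\av{Lf}_\pi=0$ for all $f$. For a positive function $f$, define
\[
G_f(x)=\sum_\tau\Psi\bigl(f(x),f(\tau x)\bigr),\qquad\Psi(y,y')=\frac{(y-y')_+^2}{y'}.
\]
Also put
\[
r_\tau=\frac{f(\tau x)}{f(x)},\qquad u_\tau=\Bigl(\frac1{r_\tau}-1\Bigr)_+,\qquad W_f(x)^2=\|(r-1)_+\|^2+\|u\|^2.
\]
Since $(1-r_\tau)_+\le u_\tau$ and $\Psi(1,r_\tau)=r_\tau u_\tau^2\le u_\tau^2$, we have
\begin{equation}\label{eq:W}
\|r-1\|\le W_f,\qquad G_f\le fW_f^2.
\end{equation}

\begin{lemma}\label{lem:curv}
Suppose that the network is $b$-bounded and $s\le b/4$. If $f>0$ and $f_t=e^{tL}f$, then at every state
\[
LG_{f_t}-\partial_tG_{f_t}\ge\frac b8\,f_tW_{f_t}^2.
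\]
\end{lemma}
\begin{proof}
Fix $t$ and $x$, and write $f=f_t$ and $W=W_f(x)$. Both sides are homogeneous of degree one in $f$, so we may assume $f(x)=1$. Put
\[
v_\tau=u_\tau^2+2u_\tau,\qquad z_\tau=v_\tau r_\tau=\frac{v_\tau}{1+u_\tau}.
\]
Then $0\le z_\tau\le\min\{2u_\tau,1+u_\tau\}$. The function $\Psi$ is continuously differentiable. At $(1,r_\tau)$, its partial derivatives are $2u_\tau$ and $-v_\tau$, and its value is $2u_\tau-z_\tau$. Hence $\partial_tG_f(x)=\sum_\tau[2u_\tau Lf(x)-v_\tau Lf(\tau x)]$. Expanding $L$ gives $LG_f-\partial_tG_f=\sum_{\sigma,\tau}S_{\sigma\tau}$, where
\[
S_{\sigma\tau}=\theta_\sigma(x)\bigl[\Psi(r_\sigma,f(\tau\sigma x))-2u_\tau r_\sigma\bigr]+\theta_\sigma(\tau x)\,v_\tau f(\sigma\tau x)-D_{\sigma\tau}z_\tau.
\]

\emph{Moves at the same node $j$.} Here $\tau\sigma x=\tau x$, $\sigma\tau x=\sigma x$ and $D_{\sigma\tau}=0$, so
\[
S_{\sigma\tau}=\theta_\sigma(x)\bigl[\Psi(r_\sigma,r_\tau)+u_\tau^2r_\sigma\bigr]\ge0.
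\]
If $\tau=(j,x_j)$, this is at least $b(r_\sigma-1)_+^2$. If $\sigma=(j,x_j)$, it is at least $bu_\tau^2$. Both lower bounds are zero when $\sigma=\tau=(j,x_j)$. The same-node pairs therefore contribute at least $bW^2$ in total.

\emph{Moves at different nodes.} Now $\sigma\tau x=\tau\sigma x$. For every $w\ge0$,
\[
\Psi(y,y')\ge2w(y-y')-w^2y'=2wy-(w^2+2w)y'.
\]
Let $\eta=D_{\sigma\tau}/\theta_\sigma(x)>-1$, and choose $w\ge0$ with $w^2+2w=(1+\eta)v_\tau$. The terms containing $f(\sigma\tau x)$ cancel, leaving
\[
S_{\sigma\tau}\ge2\theta_\sigma(x)r_\sigma(w-u_\tau)-D_{\sigma\tau}z_\tau.
\]
We have $1+w=(1+u_\tau)\sqrt{1+y}$ with $y=\eta z_\tau/(1+u_\tau)\ge-1$. The inequality $\sqrt{1+y}\ge1+y/2-y^2/2$ gives $2(w-u_\tau)\ge\eta z_\tau-\eta^2z_\tau^2/(1+u_\tau)$. Consequently,
\begin{align*}
S_{\sigma\tau}&\ge(r_\sigma-1)D_{\sigma\tau}z_\tau-\frac{D_{\sigma\tau}^2}{b}\,\frac{r_\sigma z_\tau^2}{1+u_\tau}\\
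&\ge(r_\sigma-1)D_{\sigma\tau}z_\tau-\frac{D_{\sigma\tau}^2}{b}\bigl[z_\tau^2+(r_\sigma-1)_+z_\tau\bigr].
\end{align*}
The last expression vanishes for same-node pairs, so we may sum it over all pairs. Using $\|r-1\|\le W$, $\|z\|\le2W$ and Schur's test, we find that the sum is at least
\[
-2sW^2-\frac{s^2}{b}(4W^2+2W^2)\ge-\frac{7b}8W^2.
\]
Adding the two contributions proves the lemma.
\end{proof}

\paragraph{Mixing.} Let $f$ be $1$ plus the indicator of a set of states. There are at most $n/b$ moves, so $G_f\le n/b$. Lemma~\ref{lem:curv} and Eq.~\eqref{eq:W} give $\partial_tG_{f_t}\le LG_{f_t}-\frac b8G_{f_t}$. By the maximum principle, $G_{f_t}\le(n/b)e^{-bt/8}$. Since $f_t\le2$, one move changes $f_t$ by at most $\sqrt{2n/b}\,e^{-bt/16}$. Any two states are joined by at most $n$ moves, and the total variation bound follows.

\paragraph{Bounded targets.} Let $p$ be $\beta$-bounded, and take $f=p/\pi$. Then $f_t\to1$ as $t\to\infty$. We use $\av{L(f_t\log f_t)}_\pi=0$, the inequality $r\log r-r+1\le(r-1)^2$, and Eq.~\eqref{eq:W} to get
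\[
-\frac d{dt}\av{f_t\log f_t}_\pi=\Bigl\langle f_t\sum_\sigma\theta_\sigma\,(r_\sigma\log r_\sigma-r_\sigma+1)\Bigr\rangle_\pi\le\av{f_tW_{f_t}^2}_\pi.
\]
By Lemma~\ref{lem:curv}, the right-hand side is at most $-\frac8b\frac d{dt}\av{G_{f_t}}_\pi$. Integrating over $t\ge0$ yields $KL(p\|\pi)\le\frac8b\av{G_f}_\pi$. With $\zeta_a=p_i(a)/\pi_i(a)$ we have $1/\zeta_{a'}\le\pi_i(a')/\beta$, and hence
\[
\av{G_f}_\pi=\sum_i\Bigl\langle\sum_{a,a'}\pi_i(a)\frac{(\zeta_a-\zeta_{a'})_+^2}{\zeta_{a'}}\Bigr\rangle_p
\le\frac1\beta\sum_i\Bigl\langle\sum_{a,a'}\pi_i(a)\pi_i(a')(\zeta_a-\zeta_{a'})_+^2\Bigr\rangle_p.
\]
The last inner sum is the variance of $\zeta$ under $\pi_i$, which equals $\chi^2(p_i\|\pi_i)$. Eq.~\eqref{eq:chi} now gives
\begin{equation}\label{eq:bounded}
KL(p\|\pi)\le\frac{64}{b^2\beta}\,\ell(p).
\end{equation}

\paragraph{Arbitrary targets.} In the rest of this proof, $K\ge1$ denotes a constant that may change from line to line, depends only on $b$, and is at most a fixed power of $1/b$. Both sides of Eq.~\eqref{eq:main} are continuous in $p$, so we may assume that $p$ is positive. It then suffices to apply Eq.~\eqref{eq:bounded} to the distribution $\tilde p$ of the next lemma.

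\begin{lemma}\label{lem:flow}
Suppose that the network is $b$-bounded and $s\le1$. For every positive $p$ there is a $(1/K)$-bounded distribution $\tilde p$ such that
\[
\ell(\tilde p)\le K\ell(p),\qquad KL(p\|\pi)\le KL(\tilde p\|\pi)+K\ell(p).
\]
\end{lemma}
\begin{proof}
For a positive distribution $q$, define
\[
k_\sigma(x)=\sqrt{\frac{q(\sigma x)}{q(x)}},\qquad k_*=\frac{\sqrt b}2,\qquad v(k)=\Bigl(1-\frac k{k_*}\Bigr)_+,\qquad v_\sigma(x)=v(k_\sigma(x)).
\]
Starting from $q=p$, let mass move from $x$ to $\sigma x$ at rate $v_\sigma(x)$. That is,
\[
\dot q(x)=q(x)\sum_\sigma F(k_\sigma(x)),\qquad F(k)=k^2v(1/k)-v(k).
\]
The function $F$ is nondecreasing and locally Lipschitz, and $F(1)=0$. For every function $U$,
\begin{equation}\label{eq:weak}
\sum_x\dot q(x)U(x)=\sum_xq(x)\sum_\sigma v_\sigma(x)\bigl[U(\sigma x)-U(x)\bigr].
\end{equation}
In particular, total mass is preserved.

\emph{Step 1: the flow bounds the conditionals.} Let $m(t)=\min_{x,\tau}q(\tau x)/q(x)\le1$. Suppose that the minimum is attained at $x$ and $y=\tau x$, where $\tau$ is a move at node $j$. For any $\sigma$, the states $\sigma x$ and $\sigma y$ differ in at most one coordinate. Hence $q(\sigma y)\ge m\,q(\sigma x)$, which means $k_\sigma(y)\ge k_\sigma(x)$. Every term of
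\[
\frac d{dt}\log\frac{q(y)}{q(x)}=\sum_\sigma\bigl[F(k_\sigma(y))-F(k_\sigma(x))\bigr]
\]
is thus nonnegative, and the term $\sigma=(j,x_j)$ equals $v(\sqrt m)/m$. As $m$ is a minimum of finitely many $C^1$ functions, $\dot m\ge v(\sqrt m)$ for almost all $t$. So $m$ is nondecreasing, $q$ stays bounded away from zero, and the flow exists for all time. Since $v(\sqrt m)\ge1/2$ when $m\le b/16$,
\begin{equation}\label{eq:m}
m(t)\ge bt/16\qquad(0\le t\le1).
\end{equation}
Because $|X_i|\le1/b$, the distribution at time $t\in(0,1]$ is $(b^2t/16)$-bounded.

\emph{Step 2: the error of the tables stays small.} A \emph{$j$-fiber} is a set of $|X_j|$ states that agree outside node $j$. On a $j$-fiber, define vectors indexed by the value $a$ of $X_j$:
\[
\xi_a=\sqrt{q(a,x_{-j})},\qquad\omega_a=\sqrt{\theta_j(a\mid x_{-j})}.
\]
Note that $\|\omega\|=1$ and $\omega_a\ge\sqrt b$. Let
\[
h(q)=\sum_j\sum_{j\text{-fibers}}\bigl[\|\xi\|^2-(\xi\cdot\omega)^2\bigr]=n-\sum_j\sum_{j\text{-fibers}}(\xi\cdot\omega)^2.
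\]
Equivalently, $h(q)=\sum_j\av{1-\alpha_j^2}_q$ with $\alpha_j=\sum_a\sqrt{q_j(a)\theta_j(a)}$. Jensen's inequality gives $1-\alpha_j^2\le-2\log\alpha_j\le KL(q_j\|\theta_j)$. Eq.~\eqref{eq:basic} gives $KL(q_j\|\theta_j)\le\frac4b\|\sqrt{q_j}-\sqrt{\theta_j}\|^2=\frac8b(1-\alpha_j)$. Therefore
\begin{equation}\label{eq:h}
h(q)\le\ell(q)\le\frac8b\,h(q).
\end{equation}

For a state $x$ with $x_j=a$ and a move $\tau=(j,a')$, define the residual
\[
\rho_\tau(x)=\frac{\xi_{a'}}{\xi_a}-\frac{\omega_{a'}}{\omega_a}.
\]
Let $\rho^j$ be the block of the vector $\rho$ that belongs to node $j$, and let $\ind_\sigma(x)$ be the indicator of $v_\sigma(x)>0$. Lagrange's identity states that $\sum_{a,a'}(\xi_{a'}\omega_a-\xi_a\omega_{a'})^2=2[\|\xi\|^2-(\xi\cdot\omega)^2]$. Also, $v_\sigma>0$ implies $k_\sigma<\sqrt b/2$ and hence $|\rho_\sigma|\ge\sqrt b/2$. These two facts give
\begin{equation}\label{eq:rho}
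\av{\|\rho\|^2}_q\le\frac2b\,h(q),\qquad v_\sigma\le\ind_\sigma\le\frac{2|\rho_\sigma|}{\sqrt b},\qquad\sum_\sigma\ind_\sigma\le\frac4b\|\rho\|^2.
\end{equation}

We claim that $\dot h\le Kh$. Put $U_j(x)=(\xi\cdot\omega)\,\omega_a/\xi_a$, computed on the $j$-fiber of $x$ with $a=x_j$. Differentiating $h$ and using Eq.~\eqref{eq:weak},
\[
\dot h=\sum_j\sum_\sigma\sum_xq(x)v_\sigma(x)\bigl[U_j(x)-U_j(\sigma x)\bigr].
\]
We have $0\le U_j=1+\omega_a\,(\omega\cdot\rho^j)\le1+\|\rho^j\|$. By Eq.~\eqref{eq:rho}, the terms in which $\sigma$ is a move at node $j$ add up to at most $K\av{\|\rho\|^2}_q$.

Now fix $j$, a $j$-fiber, and a move $\sigma$ at another node. Write $k_a,v_a,\ind_a$ for $k_\sigma,v_\sigma,\ind_\sigma$ at the state of the fiber with $x_j=a$. The move $\sigma$ maps the fiber onto a $j$-fiber with vectors $(k_a\xi_a)_a$ and $\omega'=\omega+\delta$, say. The corresponding part of $\dot h$ is
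\[
\sum_{a,a'}\xi_a\xi_{a'}v_a\Bigl[\omega_a\omega_{a'}-\omega'_a\omega'_{a'}\frac{k_{a'}}{k_a}\Bigr]=A_1+A_2,
\]
where, with $\gamma_a=v_a/k_a=(1/k_a-1/k_*)_+$,
\[
A_1=\sum_{a,a'}\xi_a\xi_{a'}\omega'_a\omega'_{a'}\gamma_a(k_a-k_{a'}),\qquad
A_2=\sum_{a,a'}\xi_a\xi_{a'}v_a(\omega_a\omega_{a'}-\omega'_a\omega'_{a'}).
\]
Both $v$ and $\gamma$ are nonincreasing functions of $k$ and vanish for $k\ge k_*$. Comparing their derivatives on $(0,k_*)$ shows that $|v_a-v_{a'}|$ is at most both $|k_a-k_{a'}|/k_*$ and $k_*|\gamma_a-\gamma_{a'}|$. Symmetrizing in $a$ and $a'$, we obtain
\[
A_1=\frac12\sum_{a,a'}\xi_a\xi_{a'}\omega'_a\omega'_{a'}(\gamma_a-\gamma_{a'})(k_a-k_{a'})\le-\frac b2\sum_{a,a'}\xi_a\xi_{a'}(v_a-v_{a'})^2.
\]
In $A_2$, expand $\omega'=\omega+\delta$ and exchange $a$ and $a'$ in the term containing $\delta_a\omega_{a'}$:
\[
A_2=\sum_{a,a'}\xi_a\xi_{a'}\bigl[(v_a-v_{a'})\omega_a\delta_{a'}-2v_a\omega_a\delta_{a'}-v_a\delta_a\delta_{a'}\bigr].
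\]
Completing the square gives $(v_a-v_{a'})\omega_a\delta_{a'}-\frac b2(v_a-v_{a'})^2\le\frac1{2b}\|\delta\|^2(\ind_a+\ind_{a'})$. Hence
\begin{equation}\label{eq:A}
A_1+A_2\le\sum_{a,a'}\xi_a\xi_{a'}\bigl[-2v_a\omega_a\delta_{a'}+K\|\delta\|^2\ind_a\bigr].
\end{equation}

Assign the terms with first index $a$ to the state $x$ of the fiber with $x_j=a$. For $\tau=(j,a')$ and $D=D^\theta(x)$,
\[
\xi_a\xi_{a'}=q(x)\Bigl(\frac{\omega_{a'}}{\omega_a}+\rho_\tau\Bigr),\qquad2\omega_{a'}\delta_{a'}=D_{\tau\sigma}-\delta_{a'}^2,\qquad\sum_{a'}D_{\tau\sigma}=0.
\]
Put $\tilde\rho_\tau=\rho_\tau\omega_a/\omega_{a'}$. This quantity does not depend on $\sigma$, and $|\tilde\rho_\tau|\le|\rho_\tau|/\sqrt b$. The three identities give
\[
-2v_a\omega_a\sum_{a'}\xi_a\xi_{a'}\delta_{a'}=q(x)\,v_a\Bigl[\|\delta\|^2-\sum_{a'}\tilde\rho_\tau\bigl(D_{\tau\sigma}-\delta_{a'}^2\bigr)\Bigr].
\]
Moreover, $\|\delta\|^2\le B_{j\sigma}/(4b)$, where $B_{j\sigma}=\sum_{\tau\text{ at }j}D_{\tau\sigma}^2$. After summing Eq.~\eqref{eq:A} over $j$, fibers and $\sigma$, the total assigned to $x$ is therefore at most $q(x)$ times
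\[
-\sum_{\tau,\sigma}\tilde\rho_\tau D_{\tau\sigma}v_\sigma+K\sum_{j,\sigma}\bigl(1+\|\rho^j\|\bigr)B_{j\sigma}\ind_\sigma.
\]
Here $\|D\|\le1$. The matrix $B$ has column sums at most $1$ and row sums at most $1/b$, so $\|B\|\le b^{-1/2}$. By Eq.~\eqref{eq:rho}, the last display is at most $K\|\rho\|^2$. Thus $\dot h\le K\av{\|\rho\|^2}_q\le K_1h$ for a constant $K_1\ge1$ of the same kind as $K$, which proves the claim.

Set $t_0=1/K_1$. Gr\"onwall's inequality and Eq.~\eqref{eq:h} give
\begin{equation}\label{eq:ellflow}
\ell(q)\le\frac{8e}b\,\ell(p)\qquad(0\le t\le t_0).
\end{equation}

\emph{Step 3: the divergence to $\pi$ falls little.} By Eq.~\eqref{eq:weak},
\[
-\frac d{dt}KL(q\|\pi)=\sum_xq(x)\sum_\sigma v_\sigma(x)\Bigl[\log\frac{q(x)}{q(\sigma x)}+\log\frac{\pi(\sigma x)}{\pi(x)}\Bigr].
\]
The first logarithm is at most $\log(16/(bt))$ by Eq.~\eqref{eq:m}. For a move $\sigma$ at node $i$, we have $\pi(\sigma x)/\pi(x)\le1/\pi(x_i\mid x_{-i})\le T_i(x)/b$. Also $\log T_i\le\log4+\phi(T_i)$, because $\phi(y)\ge y/4$ for $y\ge4$. Consequently,
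\[
-\frac d{dt}KL(q\|\pi)\le\log\frac{64}{b^2t}\,\Bigl\langle\sum_\sigma\ind_\sigma\Bigr\rangle_q+\frac1b\sum_i\av{\phi(T_i)}_q\le K\Bigl(1+\log\frac1t\Bigr)\ell(q).
\]
The last inequality uses Eqs.~\eqref{eq:h} and~\eqref{eq:rho}, and Eq.~\eqref{eq:exact} with target $q$. By Eq.~\eqref{eq:ellflow}, the integral over $(0,t_0]$ is at most $K\ell(p)$. The distribution at time $t_0$ is the required $\tilde p$.
\end{proof}

This completes the proof of Theorem~\ref{thm:network}.\qed

\subsection*{Proof of Theorem~\ref{thm:target}}
Write $\ell=\ell(p)$, $g=\theta-p$, $s=s(g)$, and $Z(x)=\sum_\sigma g_\sigma(x)^2$. Eq.~\eqref{eq:basic} gives $\av Z_p\le\ell$.

\emph{Step 1: changing the averaging distribution.} By convexity of the squared norm, $Z(x)-Z(\tau x)\le-2\sum_\sigma g_\sigma(x)D^g_{\sigma\tau}(x)$. Let $\Delta_i(x)=Z(x)-\min_{\tau\text{ at }i}Z(\tau x)\ge0$. Then
\[
\sum_i\Delta_i(x)^2\le\sum_\tau\bigl(Z(x)-Z(\tau x)\bigr)_+^2\le4s^2Z(x).
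\]
For $\lambda>0$, let $\Lambda(\lambda)=\log\av{e^{\lambda Z}}_p$ and $q=p\,e^{\lambda Z-\Lambda}$. Then $\av Z_q=\Lambda'$ and $KL(q\|p)=\lambda\Lambda'-\Lambda$. For each $x_{-i}$,
\[
KL(q_i\|p_i)=\av{\lambda\Delta_i}_{q_i}+\log\av{e^{-\lambda\Delta_i}}_{q_i}\le\av{\lambda\Delta_i+e^{-\lambda\Delta_i}-1}_{q_i}\le\frac{\lambda^2}2\av{\Delta_i^2}_{q_i}.
\]
Eq.~\eqref{eq:AT} therefore gives $\lambda\Lambda'-\Lambda\le2\kappa s^2\lambda^2\Lambda'\le\frac b{4\kappa}\lambda^2\Lambda'$, that is, $(\Lambda/\lambda)'\le\frac b{4\kappa}\Lambda'$. Integrating from $0$ yields $\Lambda/\lambda\le\av Z_p+\frac b{4\kappa}\Lambda$. At $\lambda=2\kappa/b$, this implies $\Lambda/\lambda\le2\ell$. The Gibbs variational inequality $\lambda\av Z_q\le\Lambda(\lambda)+KL(q\|p)$ holds for all $q\in\mathcal P$. Hence
\begin{equation}\label{eq:Z}
\av Z_q\le2\ell+\frac b{2\kappa}KL(q\|p)\qquad\text{for all }q\in\mathcal P.
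\end{equation}

\emph{Step 2: the bound on $KL(\pi\|p)$.} We recall the proof of Eq.~\eqref{eq:LSZ} from \citet{LSZ26}. By Eq.~\eqref{eq:stat}, convexity and the chain rule,
\[
KL(\pi\|p)\le\frac1n\sum_i\Bigl[KL(\pi\|p)-\av{KL(\pi_i\|p_i)}_\pi+\av{KL(\theta_i\|p_i)}_\pi\Bigr].
\]
Cancelling $KL(\pi\|p)$ and applying Eq.~\eqref{eq:AT} gives Eq.~\eqref{eq:LSZ}. Eqs.~\eqref{eq:basic} and~\eqref{eq:Z} then show that
\[
KL(\pi\|p)\le\frac\kappa b\av Z_\pi\le\frac{2\kappa}b\,\ell+\frac12KL(\pi\|p).
\]
Thus $KL(\pi\|p)\le4\kappa\ell/b$.

\emph{Step 3: the bound on $KL(p\|\pi)$.} Run genuine Gibbs sampling for $p$ in continuous time, starting from $q=\pi$:
\[
\dot q(x)=\sum_i\bigl[q(x_{-i})p(x_i\mid x_{-i})-q(x)\bigr].
\]
The distribution $q$ stays positive and tends to $p$. Put $H(t)=KL(q\|p)$, $I_i=KL(q_i\|p_i)+KL(p_i\|q_i)$ and $I=\sum_i\av{I_i}_q$. Then $-\dot H=I\ge H/\kappa$. Hence $\sqrt I\le-2\sqrt\kappa\,\frac d{dt}\sqrt H$ where $H>0$, while $I=0$ where $H=0$. It follows that
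\begin{equation}\label{eq:int}
\int_0^\infty I\,dt=H(0)\le\frac{4\kappa\ell}b,\qquad\int_0^\infty\sqrt I\,dt\le2\sqrt{\kappa H(0)}\le4\kappa\sqrt{\frac\ell b}.
\end{equation}
Since $H$ is nonincreasing, Eq.~\eqref{eq:Z} gives $\av Z_q\le4\ell$ at all times. Write $\chi_i=\chi^2(q_i\|\pi_i)$. Eq.~\eqref{eq:chi} with target $q$, followed by Eq.~\eqref{eq:basic}, gives
\begin{equation}\label{eq:chiq}
\sum_i\av{\chi_i}_q\le\frac8{b^2}\sum_i\av{\|q_i-\theta_i\|^2}_q\le\frac{16}{b^2}\bigl(I+\av Z_q\bigr)\le\frac{16}{b^2}(I+4\ell).
\end{equation}

Next, $\frac d{dt}KL(q\|\pi)=\sum_i\av{M_i}_q$, where $M_i=\sum_a(p_i(a)-q_i(a))\log\zeta_a$ and $\zeta_a=q_i(a)/\pi_i(a)$. We claim that
\begin{equation}\label{eq:M}
M_i\le I_i+\frac2b\sqrt{I_i\chi_i}.
\end{equation}
Suppose first that $q_i(a)\ge b/2$ for all $a$. The Cauchy--Schwarz inequality and $\log^2\zeta\le(\zeta-1)^2/\zeta$ give
\[
M_i^2\le\chi^2(p_i\|q_i)\sum_aq_i(a)\log^2\zeta_a\le\frac2b\,I_i\chi_i,
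\]
which implies Eq.~\eqref{eq:M}. Otherwise $I_i\ge\|p_i-q_i\|^2\ge b^2/4$. Dropping the term $-KL(q_i\|\pi_i)$ from $M_i$ and using Jensen's inequality,
\[
M_i\le KL(p_i\|q_i)+\sum_ap_i(a)\log\frac{q_i(a)^2}{p_i(a)\pi_i(a)}\le I_i+\log(1+\chi_i)\le I_i+\sqrt{\chi_i}.
\]
This again implies Eq.~\eqref{eq:M}.

Eqs.~\eqref{eq:chiq} and~\eqref{eq:M} and the Cauchy--Schwarz inequality yield
\[
\frac d{dt}KL(q\|\pi)\le I+\frac8{b^2}\sqrt{I(I+4\ell)}\le\frac9{b^2}I+\frac{16}{b^2}\sqrt{I\ell}.
\]
Integrating with Eq.~\eqref{eq:int}, we conclude that $KL(p\|\pi)\le36\kappa\ell/b^3+64\kappa\ell/b^{5/2}\le100\kappa\ell/b^3$.\qed

\subsection*{Proof of Theorem~\ref{thm:counter}}
We use a Curie--Weiss interaction that is switched off on the states typical for $p$. Let $u(x)=\frac1n\sum_ix_i-\frac12$. Let $R(u)=2u^2+O(u^4)$ be the KL-divergence from a coin with success probability $\frac12+u$ to a fair coin. Choose $0<u_0<1/2$ so small that $5u_0\le\log\frac{1-b}b$ and $R(u_0)<\frac52u_0^2$. Then choose $0<\delta<u_0$ with $R(u_0)<\frac52(u_0-\delta)^2$. Define
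\[
V(u)=5\int_{-\infty}^u\min\{(y-\delta)_+,u_0\}\,dy,\qquad\pi(x)\propto e^{nV(u(x))},
\]
and let $\theta_i=\pi_i$. The stationary distribution of this network is $\pi$.

The log-odds of $\theta_i$ is the average of $V'$ over an interval of length $1/n$. It lies in $[0,5u_0]$, so the network is $b$-bounded. One move changes the log-odds by at most $5/n$, and hence a table entry by at most $5/(4n)$. The matrix $D^\theta(x)$ has $2n$ rows and at most $n$ nonzero columns, so its Frobenius norm is at most $5\sqrt2/4<2$. The full conditionals of $p$ are constant, so $s(\theta-p)=s(\theta)$.

Unless $u(x)>\delta-1/n$, all tables are uniform at $x$ and $V(u(x))=0$. By Hoeffding's inequality, the exceptional event has exponentially small probability under $p$. Hence $\ell(p)$ and $n\av{V(u)}_p$ are exponentially small. Keeping only the states whose value of $u$ is nearest to $u_0$ and applying Stirling's formula,
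\[
KL(p\|\pi)=\log\av{e^{nV(u)}}_p-n\av{V(u)}_p\ge n\bigl(V(u_0)-R(u_0)\bigr)-o(n).
\]
Since $V(u_0)=\frac52(u_0-\delta)^2>R(u_0)$, the theorem follows.\qed

\subsection*{Proof of Theorem~\ref{thm:learning}}
Let $\eta=b^{3/2}/(6d\kappa)\le b$. Let $\mathcal G$ be the event that every value of every $Y_i$ occurs in the data and every table entry is within $\eta$ of its true value. On $\mathcal G$, the network is $b$-bounded. Each row and each column of $D^{\theta-p^*}(x)$ has at most $d/b$ nonzero entries, each of absolute value at most $2\eta$. Schur's test gives $s(\theta-p^*)\le2\eta d/b=\sqrt b/(3\kappa)$, so Theorem~\ref{thm:target} applies on $\mathcal G$.

Fix $i$ and a value $y$ of $Y_i$, and let $N_y$ be the number of samples with $Y_i=y$. The conditional distribution of one variable given any others is an average of full conditionals, so $p^*(y)\ge b^d$. Given $N_y$, Hoeffding's inequality shows that a given entry of $\theta_i(\cdot\mid y)$ is undefined or has error above $\eta$ with probability at most $2e^{-2\eta^2N_y}$. Since $N_y$ is binomial,
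\[
\mathbb E\,e^{-2\eta^2N_y}\le\exp\bigl(-Np^*(y)(1-e^{-2\eta^2})\bigr)\le e^{-Nb^d\eta^2}.
\]
A union bound over the at most $nb^{-d-1}$ entries proves the bound on $\Pr(\mathcal G^c)$.

Given $N_y\ge1$, the expectation of $\|\theta_i(\cdot\mid y)-p^*(\cdot\mid y)\|^2$ is at most $1/N_y\le2/(N_y+1)$. Also $\mathbb E[1/(N_y+1)]\le1/(Np^*(y))$. By Eq.~\eqref{eq:basic},
\[
\mathbb E[\ell(p^*)\ind_{\mathcal G}]\le\frac1b\sum_i\sum_yp^*(y)\,\frac2{Np^*(y)}\le\frac2{bN}\sum_ik_i.
\]
Multiplying by $100\kappa/b^3$ finishes the proof.\qed

\begin{thebibliography}{99}
\bibitem[Aida et~al.(1994)]{AMS94} S.~Aida, T.~Masuda, and I.~Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. \emph{Journal of Functional Analysis}, 126, 1994.

\bibitem[Anari et~al.(2023)]{AJKPV23} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. arXiv:2307.10466, 2023.

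\bibitem[Bakry and \'Emery(1985)]{BE85} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Mathematics 1123. Springer, 1985.

\bibitem[Bobkov and Ledoux(1998)]{BL98} S.~G. Bobkov and M.~Ledoux. On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. \emph{Journal of Functional Analysis}, 156, 1998.

\bibitem[Boucheron et~al.(2013)]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cao et~al.(2026)]{Cao26} D.~Y. Cao, A.~Y. Chen, K.~Sridharan, and Y.~Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.

\bibitem[Caputo et~al.(2015)]{CMT15} P.~Caputo, G.~Menz, and P.~Tetali. Approximate tensorization of entropy at high temperature. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 24, 2015.

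\bibitem[Chen et~al.(2026)]{CCZ26} Zejia Chen, Zongchen Chen, and X.~Zhang. Discrete isoperimetric inequalities via curvature. arXiv:2609.24687, 2026.

\bibitem[Chen et~al.(2021)]{CLV21} Zongchen Chen, K.~Liu, and E.~Vigoda. Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion. In \emph{STOC}, 2021.

\bibitem[Heckerman et~al.(2000)]{Heck00} D.~Heckerman, D.~M. Chickering, C.~Meek, R.~Rounthwaite, and C.~Kadie. Dependency networks for inference, collaborative filtering, and data visualization. \emph{Journal of Machine Learning Research}, 1, 2000.

\bibitem[Koehler et~al.(2023)]{KHR23} F.~Koehler, A.~Heckett, and A.~Risteski. Statistical efficiency of score matching: The view from isoperimetry. In \emph{ICLR}, 2023.

\bibitem[Kuo and Wang(2019)]{KW19} K.-L. Kuo and Y.~J. Wang. Pseudo-Gibbs sampler for discrete conditional distributions. \emph{Annals of the Institute of Statistical Mathematics}, 71, 2019.

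\bibitem[Lin et~al.(2026)]{LSZ26} N.~Lin, A.~Smith, and Y.~Q. Zhao. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495, 2026.

\bibitem[Marton(2015)]{Marton15} K.~Marton. Logarithmic Sobolev inequalities in discrete product spaces: A proof by a transportation cost distance. arXiv:1507.02803, 2015.

\bibitem[Otto and Villani(2000)]{OV00} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, 173, 2000.

\bibitem[Salez et~al.(2023)]{STY23} J.~Salez, K.~Tikhomirov, and P.~Youssef. Upgrading MLSI to LSI for reversible Markov chains. \emph{Journal of Functional Analysis}, 285, 2023.

\bibitem[Sana et~al.(2026)]{Sana26} S.~Sana, S.~Wolf, N.~Mehta, A.~Shah, A.~Shaikh, J.~Goodman, and L.~Levine. Mixing times of Glauber dynamics on masked language models. arXiv:2605.16378, 2026.

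\bibitem[Takabatake and Akaho(2026)]{TA26} K.~Takabatake and S.~Akaho. Reconsidering dependency networks from an information geometry perspective. arXiv:2604.01117, 2026.

\bibitem[Yang and Wibisono(2022)]{YW22} K.~Y. Yang and A.~Wibisono. Convergence of the inexact Langevin algorithm and score-based generative models in KL divergence. arXiv:2211.01512, 2022.
\end{thebibliography}
\end{document}
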